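# Interleaved Rankings for Submodular Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting with monotone submodular utilities, a voter can rank projects by their stand-alone values or greedily by their marginal values. The distortion bounds of Yuan and Tang for both ballots diverge as the curvature of the utilities approaches one. We ask whether some other ranking does as well for submodular utilities as an ordinary ranking does for additive ones.

We give such a ranking. The projects are split into random groups, and each voter ranks all projects greedily, counting substitution only within a group. Let $D$ be the total cost divided by the budget, and $K$ the largest number of projects that can be funded together. For normalized utilities of any curvature, fixed before the groups are drawn, $\lceil\sqrt D\rceil$ groups and a randomized rule give distortion $O(\min\{D,\sqrt{D\log 2K}\})$. With equal costs, this matches our lower bound for rankings under additive utilities up to a constant factor. With arbitrary costs, it matches up to a factor $O(\sqrt{\log 2K})$. By contrast, when at least $\sqrt m$ of $m$ equal-cost projects can be funded, the two earlier ballots together have distortion $\Omega(D)$, which a lottery already achieves.

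## 1. Introduction

A participatory budgeting election asks voters about a list of projects and then funds a subset within a budget. Ballots reveal only part of the voters' utilities. The resulting loss of welfare is measured by *distortion*, the worst-case ratio between the optimal welfare and the expected welfare of the outcome (Procaccia and Rosenschein 2006, Benadè et al. 2021).

Yuan and Tang (2024) extend this framework to monotone submodular utilities, under which projects may be substitutes. They study *ranking-by-values*, which ignores substitution, and *ranking-by-marginal-values*, which discounts each project against everything ranked above it. For $m$ projects and curvature $\gamma$, they obtain distortion $O(\sqrt m\log m/(1-\gamma))$ for both. This gives no guarantee once a voter regards two projects as perfect substitutes.

The two ballots are extreme answers to a design question: *how much substitution should a ranking take into account?* We study the ballots between them, and ask whether any of these removes the loss caused by submodularity.

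### 1.1. Our Model and Contributions

An *interleaved ranking* uses a public random partition of the projects into $g$ groups. The voter ranks all projects greedily, but discounts a project only against higher-ranked projects of its own group. One group gives ranking-by-marginal-values, and singleton groups give ranking-by-values. As in Yuan and Tang's analysis, every voter values the set of all projects at one, and utilities are fixed before any random choice is made.

Let $D\le m$ be the total cost divided by the budget, and let $K$ be the largest size of a feasible set. Our main result is that $\lceil\sqrt D\rceil$ groups give distortion
$$O\big(\min\{D,\sqrt{D\log 2K}\}\big)$$
for all costs and all monotone submodular utilities (Theorem 1). The rule is randomized and runs in expected polynomial time. The bound does not involve curvature and is never worse than $O(\sqrt{m\log m})$.

Even under additive utilities, rankings by value have distortion $\Omega(\sqrt D)$ for every cost vector, and with equal costs the full bound above is necessary (Theorem 2). Thus, with equal costs, submodularity costs only a constant factor once the ballot is chosen well.

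The choice of ballot matters. The table gives the optimal distortion when $k\ge\sqrt{m\ln m}$ of $m$ equal-cost projects can be funded, so that $D=m/k$. Here $\tilde\Theta$ hides powers of $\log m$.

| Ballot | Utilities | Distortion | Theorems |
|---|---|---|---|
| Yuan and Tang's two rankings and threshold approvals, even all together | submodular | $\Theta(D)$ | 3 |
| Ranking-by-marginal-values of one common, optimally chosen random subset | submodular | $\tilde\Theta(D^{2/3})$ | 5 |
| Interleaved ranking, $g$ groups | submodular | $\tilde\Theta(\min\{D,\ D/g+(gD)^{1/3}\})$ | 4 |
| Interleaved ranking, $\lceil\sqrt D\rceil$ groups | submodular | $\Theta(\min\{D,\sqrt{D\log 2k}\})$ | 1, 2 |
| Ranking-by-values | additive | $\Theta(\min\{D,\sqrt{D\log 2k}\})$ | 1, 2 |

### 1.2. Additional Related Work

For a single winner, Boutilier et al. (2015) introduced harmonic scores and proved an $\Omega(\sqrt m)$ lower bound, whose construction we adapt in Theorem 2. Ebadian et al. (2024) matched this bound using the stable lotteries of Cheng et al. (2020). Our Lemma 2 adapts the sampling argument behind stable lotteries to harmonic scores and costs.

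For additive utilities with costs, Benadè et al. (2021) obtain distortion $O(\sqrt m\log m)$ from rankings. Bhaskar et al. (2018) obtain $\sqrt m$ up to logarithmic factors with truthful rules. Caragiannis et al. (2017) let a voter value a set by its best member, and Latifian et al. (2026) study threshold approvals when she values it by a symmetric norm. In all these models, stand-alone values determine the utility function. In ours they do not.

Running the greedy algorithm on the parts of a random partition is an idea from distributed submodular maximization (Mirrokni and Zadimoghaddam 2015, Barbosa et al. 2015). Balkanski et al. (2017) optimize from samples using marginal contributions to a random set, and Lemma 1 is in this spirit. Those algorithms have numerical access to the objective. Our rule sees only one ranking of each summand.

## 2. Preliminaries: Submodular Functions and Tail Bounds

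Write $f(a\mid X)=f(X\cup\{a\})-f(X)$. A monotone function $f$ is *submodular* if $f(a\mid X)\ge f(a\mid Y)$ whenever $X\subseteq Y$ and $a\notin Y$. Its *curvature* is the least $\gamma$ with $f(a\mid X)\ge(1-\gamma)f(\{a\})$ for all $a\notin X$. We assume $f(\emptyset)=0$ throughout, so submodular functions are subadditive.

For a vector $z$, let $z(X)=\sum_{a\in X}z(a)$. Let $x_+=\max\{x,0\}$, and let $H_j$ be the $j$-th harmonic number.

A binomial or hypergeometric variable $Z$ with mean $\mu$ satisfies
$$\Pr[Z\le\mu/2]\le e^{-\mu/8},\qquad \Pr[Z\ge x]\le 2^{-x}\quad\text{for }x\ge6\mu \tag{1}$$
(Mitzenmacher and Upfal 2005, Chapter 4; Hoeffding 1963).

## 3. The Model

There are $n$ voters and a set $A$ of $m$ alternatives with costs $c_a\in(0,1]$. A set $X$ is *feasible* if $c(X)\le1$. Let $D=c(A)$, assume $D>1$, and let $K$ be the largest size of a feasible set. *Equal costs* means $c_a=1/k$ for an integer $k<m$, so that $K=k$ and $D=m/k$.

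Voter $i$ has a monotone submodular utility $f_i$ with $f_i(A)=1$. The social welfare of $X$ is $\mathsf{sw}(X)=\sum_i f_i(X)$, and $S^*$ is a feasible set of maximum welfare. Ties in ballots are broken by a fixed public order.

### 3.1. Interleaved Rankings

Assign each alternative independently and uniformly to one of the groups $G_1,\dots,G_g$. Let $G(a)$ be the group containing $a$. Voter $i$ starts with an empty list $T$ and repeatedly appends the unlisted alternative $a$ that maximizes
$$f_i\big(a\mid T\cap G(a)\big).$$
She submits only the final order.

For the analysis, let $\Delta_i(a)$ be the displayed value at the moment $a$ is appended. Submodularity gives three properties.

- **(P1)** $\Delta_i$ is non-increasing along the ranking, because the value of an unlisted alternative can only fall as $T$ grows.
- **(P2)** If $X$ lies within one group, then $\Delta_i(X)\le f_i(X)$. Indeed, $\Delta_i(a)$ is at most the marginal value of $a$ over its predecessors in $X$.
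- **(P3)** $\Delta_i(a)\ge f_i(a\mid G(a)\setminus\{a\})$.

### 3.2. Problem Formulation

An aggregation rule maps the costs, the public random choices and the ballots to a random feasible set $W$. For a given cost vector, its distortion is
$$\sup_{n,\,f_1,\dots,f_n}\ \frac{\mathsf{sw}(S^*)}{\mathbb E[\mathsf{sw}(W)]}.$$
The expectation covers both the public random choices and the rule. The distortion of a ballot format is the infimum over its rules.

## 4. Distortion Analysis

### 4.1. Interleaved Rankings

We first show that the values $\Delta_i$ account for the utility of the optimal set, up to roughly the utility of one random group.

Order $S^*$ arbitrarily. Let $z_i(a)$ be the marginal value under $f_i$ of $a\in S^*$ over its predecessors, and let $z_i=0$ outside $S^*$. Then $z_i(S^*)=f_i(S^*)$ and $z_i(X)\le f_i(X)$ for all $X$. Define
$$e_i=\sum_{a\in A}\big(z_i(a)-\Delta_i(a)\big)_+ .$$

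**Lemma 1.** *If $g\ge2$, then $\mathbb E[e_i]\le\frac2g\,\mathbb E\big[\sum_t f_i(G_t)\big]$.*

*Proof:* The set $G(a)\setminus\{a\}$ has the same distribution as $G_1\setminus\{a\}$. The latter is independent of the event $a\notin G_1$, which has probability $(g-1)/g$. By (P3),
$$\mathbb E\big[(z_i(a)-\Delta_i(a))_+\big]\le\frac g{g-1}\,\mathbb E\Big[\mathbf 1\{a\notin G_1\}\,\big(z_i(a)-f_i(a\mid G_1)\big)_+\Big].$$
Let $X=\{a\notin G_1: z_i(a)>f_i(a\mid G_1)\}$. Summed over $a$, the quantity inside the last expectation equals
$$z_i(X)-\sum_{a\in X}f_i(a\mid G_1)\le f_i(X\cup G_1)-\sum_{a\in X}f_i(a\mid G_1)\le f_i(G_1).$$
Hence $\mathbb E[e_i]\le\frac g{g-1}\mathbb E[f_i(G_1)]=\frac1{g-1}\mathbb E[\sum_tf_i(G_t)]$. $\Box$

Next we use the rankings to draw a shortlist. For a set $S$, let $r_i(a,S)$ be one plus the number of members of $S$ that voter $i$ ranks above $a$. Given a positive integer $J$, define the truncated harmonic score
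$$h_i(a,S)=\begin{cases}1/r_i(a,S)&\text{if }r_i(a,S)\le J,\\0&\text{otherwise.}\end{cases}$$
This score depends only on $S\setminus\{a\}$, and $\sum_{a\in S}h_i(a,S)\le H_J$.

**Lemma 2.** *Given rankings of a set $M\subseteq A$ and a number $s\ge1$, one can sample in expected polynomial time a set $S\subseteq M$ with $c(S)\le3s$ such that, for every $a\in M$,*
$$\mathbb E\Big[\mathbf 1\{a\notin S\}\sum_ih_i(a,S)\Big]\le\frac{4nH_J\,c_a}{s}.$$

*Proof:* If $c(M)\le3s$, take $S=M$. Otherwise $s\le m$. Let $M_0=\{a\in M:c_a\le1/m\}$, which costs at most one, and let $M'=M\setminus M_0$.

For a probability distribution $\mu$ on $M'$, let $S_\mu$ contain $M_0$ and each $a\in M'$ independently with probability $x_a=\min\{1,s\mu_a/c_a\}$. For $a\in M'$, put
$$u_a(\mu)=\frac{1-x_a}{nc_a}\,\mathbb E\Big[\sum_ih_i(a,S_\mu)\Big]\in[0,m].$$
For each $a$, either $x_a=1$ and $u_a(\mu)=0$, or $\mu_a/c_a=x_a/s$. Moreover, $h_i(a,S_\mu)$ is independent of the event $a\in S_\mu$. Therefore
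$$\sum_{a\in M'}\mu_au_a(\mu)\le\frac1{ns}\,\mathbb E\Big[\sum_i\sum_{a\in S_\mu}h_i(a,S_\mu)\Big]\le\frac{H_J}s. \tag{2}$$

Run the multiplicative weights algorithm on $M'$ for $T$ rounds, answering its distribution $\mu^\tau$ with the gain vector $u(\mu^\tau)$. For gains in $[0,m]$, the average gain of every $a$ exceeds the algorithm's average gain by at most $O(m\sqrt{\log m/T})$ (Arora et al. 2012). By (2), some $T=O(m^2s^2\log m)$ gives
$$\frac1T\sum_{\tau=1}^Tu_a(\mu^\tau)\le\frac{2H_J}s\qquad\text{for all }a\in M'.$$
It suffices to compute the gains to within $1/(4s)$. Dynamic programming does this in polynomial time, since $r_i(a,S_\mu)-1$ is a sum of independent indicators.

Draw $\tau$ uniformly and then draw $S_{\mu^\tau}$. This set satisfies the required inequality with $2$ in place of $4$. Its expected cost outside $M_0$ is at most $s$, so with probability at least $1/2$ its total cost is at most $2s+1\le3s$. Resample until this happens. Conditioning on this event at most doubles each expectation. $\Box$

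A small score certifies that a voter gains little from the alternatives left off the shortlist.

**Lemma 3.** *Let $\beta$ be a positive integer and $J=\beta K$. If $Y$ is feasible and $\sum_{a\in Y}h_i(a,S)<1/\beta$, then $\Delta_i(Y)\le3\Delta_i(S)/\beta$.*

*Proof:* Fix $a\in Y$ and let $r=r_i(a,S)$. The hypothesis excludes $r=1$, so (P1) gives $\Delta_i(a)\le\Delta_i(S)/(r-1)$. This is at most $2h_i(a,S)\Delta_i(S)$ if $r\le J$, and at most $\Delta_i(S)/J$ otherwise. Sum over the at most $K$ members of $Y$. $\Box$

It remains to restore feasibility. Scan a set $X$, starting a new piece whenever the next alternative does not fit in the current one. Any two consecutive pieces cost more than one together, so this cuts $X$ into at most $2c(X)+1$ feasible pieces.

The procedure $\mathrm{Fund}(X)$ tosses a fair coin. On heads it cuts $X$ in this way, and on tails it cuts each $X\cap G_t$ separately. It then funds a uniformly random piece, or nothing if $X$ is empty. By subadditivity,
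$$\mathbb E[\mathsf{sw}(\mathrm{Fund}(X))]\ge\frac12\left(\frac{\mathsf{sw}(X)}{2c(X)+1}+\frac{\sum_t\mathsf{sw}(X\cap G_t)}{2c(X)+g}\right). \tag{3}$$

Our aggregation rule has parameters $s$ and $\beta$. It follows each of two rules with probability $1/2$.

- **Rule A:** Draw $S$ from Lemma 2 with $M=A$ and $J=\beta K$, and run $\mathrm{Fund}(S)$.
- **Rule B:** Run $\mathrm{Fund}(A)$.

**Lemma 4.** *The rule has distortion at most $12D$. If $g\ge2$, its distortion is also at most*
$$4\max\left\{7s,\ \frac{3(6s+g)}\beta,\ \frac{2(2D+g)}g,\ \frac{12\beta H_JD}s\right\}.$$

*Proof:* Let $W$ be the outcome. By (3), $c(S)\le3s$ and $\mathsf{sw}(A)=n$,
$$4\,\mathbb E[\mathsf{sw}(W)]\ge\frac{\mathbb E[\mathsf{sw}(S)]}{7s}+\frac{\mathbb E[\sum_t\mathsf{sw}(S\cap G_t)]}{6s+g}+\frac{\mathbb E[\sum_t\mathsf{sw}(G_t)]}{2D+g}+\frac n{3D}. \tag{4}$$
Since $\mathsf{sw}(S^*)\le n$, the last term gives the bound $12D$.

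For every realization of the groups and of $S$, we claim that
$$f_i(S^*)\le f_i(S)+\frac3\beta\Delta_i(S)+e_i+\beta\sum_{a\in S^*\setminus S}h_i(a,S). \tag{5}$$
If the last term is at least one, this follows from $f_i(S^*)\le1$. Otherwise, write
$$f_i(S^*)=z_i(S^*\cap S)+z_i(S^*\setminus S)\le f_i(S)+\Delta_i(S^*\setminus S)+e_i$$
and apply Lemma 3 to $Y=S^*\setminus S$.

Now sum (5) over the voters and take expectations. Apply (P2) to the second term, Lemma 1 to the third, and Lemma 2 with $c(S^*)\le1$ to the fourth. This gives
$$\mathsf{sw}(S^*)\le\mathbb E[\mathsf{sw}(S)]+\frac3\beta\,\mathbb E\Big[\sum_t\mathsf{sw}(S\cap G_t)\Big]+\frac2g\,\mathbb E\Big[\sum_t\mathsf{sw}(G_t)\Big]+\frac{4\beta H_Jn}s.$$
Compare this with (4) term by term. $\Box$

**Theorem 1.** *For all costs and all normalized monotone submodular utilities, interleaved rankings with $g=\lceil\sqrt D\rceil$ groups admit a rule of distortion at most $\min\{12D,\ 96\sqrt{DH_K}\}$. The rule runs in expected polynomial time.*

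*Proof:* Take $\beta=1$ and $s=\sqrt{DH_K}$. Then $2\le g\le2s$, and the four entries of the maximum in Lemma 4 are at most $7s$, $24s$, $6s$ and $12s$. $\Box$

### 4.2. The Additive Benchmark

Each lower bound below draws a random utility profile whose optimal welfare is always at least some $v$. We then show that every rule has expected welfare at most $v/\alpha$, which implies distortion at least $\alpha$. Since distortion is at least one, we may assume that $D$, and hence $m$, exceeds any given constant.

Under additive utilities, all comparisons between marginal values are determined by the ranking by value. The next theorem therefore covers every ballot built from such comparisons.

**Theorem 2.** *Under additive utilities, ranking-by-values has distortion $\Omega(\sqrt D)$ for every cost vector. With equal costs, it has distortion $\Omega(\min\{D,\sqrt{DH_k}\})$.*

*Proof:* We prescribe rankings and give utilities that are weakly consistent with them. An arbitrarily small perturbation removes the ties.

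*Arbitrary costs.* Let $D\ge4$ and $N=\lfloor\sqrt D\rfloor$. Scan $A$ in order of non-increasing cost and cut it into pieces as in Section 4.1. Let $Q_1,\dots,Q_N$ be the first $N$ pieces, and let $R$ be the remainder. Then $c(R)\ge D/2$. Each $Q_h$ costs more than $1/2$, because the alternative that did not fit in it costs at most $c(Q_h)$.

Voter $h\in[N]$ ranks $Q_h$ first and $R$ next, both in the scanning order, and then everything else. Choose $h^*$ uniformly. Voter $h^*$ has utility proportional to cost on $Q_{h^*}$, and zero elsewhere. Every other voter $h$ has utility proportional to cost on $Q_h\cup R$, and zero elsewhere.

The optimum is at least one, and the ballots do not depend on $h^*$. The outcome gives voter $h^*$ at most $2/N$ in expectation, and gives the others at most $2N/D\le2/N$ in total. The distortion is at least $N/4$.

*Equal costs.* Let $\ell=\min\{\lfloor\log_2k\rfloor+1,\lfloor D\rfloor\}$ and $N=\lfloor\sqrt{\ell\lfloor D\rfloor}\rfloor$, so that $\ell\le N\le D$. Label $Nk$ of the alternatives by $\mathbb Z_N\times\mathbb Z_k$, and take one voter for each label. Voter $(h,r)$ ranks the sets
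$$X_j=\{h+j\}\times\{r,r+1,\dots,r+2^j-1\},\qquad j=0,\dots,\ell-1,$$
in this order, and then everything else.

Choose $h^*\in\mathbb Z_N$ uniformly. Call voter $(h,r)$ *special* if $h+j=h^*$ for some $0\le j<\ell$. Her utility is then uniform on $X_0\cup\dots\cup X_j$. All other voters have uniform utility on $A$.

Each of the $\ell k$ special voters values $\{h^*\}\times\mathbb Z_k$ at $1/2$ or more, so the optimum is at least $\ell k/2$. By translation symmetry, each labeled alternative receives expected total utility $\ell/N$ from the special voters. The ballots do not depend on $h^*$, so the expected welfare of any rule is at most
$$\frac{k\ell}N+\frac{Nk}D\le\frac{2k\ell}N.$$
The distortion is at least $N/4=\Omega(\min\{D,\sqrt{DH_k}\})$. $\Box$

### 4.3. The Ballots of Yuan and Tang

Yuan and Tang group alternatives by cost, so with equal costs all alternatives fall in one group. Their rankings by value and their threshold approvals are functions of the stand-alone values. The following theorem thus applies to all three of their formats at once.

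**Theorem 3.** *With equal costs, any rule that sees only the stand-alone values $f_i(\{a\})$ and the rankings of $A$ by marginal values has distortion at least $\min\{k,D\}/3$.*

*Proof:* Assume $k\ge2$, take one voter for each $i\in A$, and let $Q$ be a uniformly random $k$-set. Define
$$f_i(X)=\min\Big\{1,\ \mathbf 1\{i\in X\}+\frac{|X\cap Q|+\min\{1,|X\setminus Q|\}}k\Big\}.$$
Voter $i$ has stand-alone value $1$ for $i$ and $1/k$ for every other alternative. Her greedy ranking starts with $i$, after which all marginal values are zero. The rule therefore learns nothing about $Q$.

We have $\mathsf{sw}(Q)=m=kD$. Any fixed feasible set has expected welfare at most $k+\frac mk(\frac{k^2}m+1)=2k+D$. Finally, $kD/(2k+D)\ge\min\{k,D\}/3$. $\Box$

**Remark 1.** For $k\ge\sqrt m$ this bound is $D/3$, while funding $k$ uniformly random alternatives has distortion at most $D$. The instance has curvature one. At $k=\sqrt m$, interleaving reduces the distortion from $\Theta(\sqrt m)$ to $\Theta(m^{1/4}\sqrt{\log m})$.

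### 4.4. The Number of Groups

The remaining lower bounds use a way to disguise voters. For a utility $\varphi$ with $\varphi(A)=1$, let
$$\tilde\varphi(X)=(1-m^{-2})\frac{|X|}m+m^{-2}\varphi(X).$$
The utilities $\varphi$ and $\tilde\varphi$ order marginal values identically, so they produce the same ballots. With equal costs, $\tilde\varphi(X)\le2/D$ for every feasible $X$.

**Theorem 4.** *Let $\Phi=\min\{D,\ D/g+(gD)^{1/3}\}$. Interleaved rankings with $g$ groups have distortion $O(\Phi\sqrt{\log m})$ for all costs. With equal costs and $k\ge\sqrt{m\ln m}$, they have distortion $\Omega(\Phi)$.*

*Proof:* *Upper bound.* If $g=1$ or $g>D^2$, use the bound $12D$. Otherwise take $\beta=\lceil(g^2/D)^{1/3}\rceil\le m$ and $s=\sqrt{\beta DH_J}$, where $H_J=O(\log m)$. We have
$$g/\beta\le(gD)^{1/3},\qquad \sqrt{\beta D}\le\sqrt D+(gD)^{1/3},\qquad \sqrt D\le D/g+(gD)^{1/3}.$$
Lemma 4 now gives the claim.

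For the lower bound, note that the hypothesis says $k\ge D\ln m$. It suffices to prove the bounds $\Omega(D/g)$ and $\Omega(\alpha)$, where $\alpha=\min\{D,(gD)^{1/3}\}$.

*The bound $\Omega(D/g)$.* Assume $2g\le D$, since otherwise the bound is trivial. Arrange $A$ on a cycle, and let $U_1,\dots,U_m$ be its intervals of length $2gk$. Let $Q$ be a uniformly random $k$-set, and take $m$ voters with
$$f_i(X)=\min\Big\{1,\ \frac{|X\cap U_i|}k+\frac{|(X\cap Q)\setminus U_i|}{2k}\Big\}.$$
Then $\mathsf{sw}(Q)\ge m/2$.

By (1), every group contains at least $k$ members of every $U_i$, except with probability at most $m^2e^{-k/4}=O(1/D)$. When this holds, voter $i$ first lists $k$ members of $U_i$ from each group, and all remaining marginal values are zero. The ballots are then independent of $Q$.

The expected welfare is therefore at most $2gk+k/2+O(m/D)=O(gk)$, and the distortion is $\Omega(D/g)$.

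*The bound $\Omega(\alpha)$.* If $\alpha^2<2D$, this follows from Theorem 2. Otherwise set
$$N=\lceil D/\alpha\rceil,\qquad b=\lfloor\alpha k/N\rfloor,\qquad L=\lceil6k/\alpha\rceil.$$
Since $N\le2D/\alpha\le\alpha$, we have $b\ge k$ and $\alpha k/2\le Nb\le m$. We also have
$$b\le\alpha^2k/D\le gk/\alpha\le gL/6,\qquad 6\ln m\le L\le7k/\alpha.$$

Fix disjoint sets $B_1,\dots,B_N$ of size $b$, and choose independent uniformly random $k$-sets $Q_i\subseteq B_i$. Let
$$\varphi_i(X)=\frac{|X\cap Q_i|+\min\{L,\ |(X\cap B_i)\setminus Q_i|\}}Z,$$
where $Z=k+\min\{L,b-k\}\in[k,8k]$. Among $N$ voters, a uniformly random voter $i^*$ has utility $\varphi_{i^*}$, and every other voter $i$ has utility $\tilde\varphi_i$. The optimum is at least $1/8$.

Fix $a\in B_i$. By (1), the probability that $L$ or more other members of $B_i$ share its group is at most $2^{-L}\le m^{-4}$. So, except with probability $m^{-3}$, no group contains more than $L$ members of any $B_i$. In that case voter $i$ lists $B_i$ and then the rest, both in the tie-breaking order. This reveals neither $i^*$ nor any $Q_i$.

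Each alternative lies in $Q_{i^*}$ with probability at most $k/(Nb)$. The expected welfare is thus at most
$$\frac{2N}D+\frac Lk+\frac k{Nb}+Nm^{-3}=O(1/\alpha).\qquad\Box$$

### 4.5. Ranking a Single Group

Yuan and Tang's voters rank only one randomly selected group. Their Remark 2 suggests that such a partial ranking by marginal values can outperform a full one. We determine how far this idea can go if the group may be any random set.

**Theorem 5.** *Suppose that all voters rank one common random set $M$ by marginal values. For all costs, a suitable distribution of $M$ gives distortion $O((D^2H_K)^{1/3})$. With equal costs, every distribution of $M$ gives distortion $\Omega((D^2/\log m)^{1/3})$.*

*Proof:* *Upper bound.* If $D\le H_K$, the bound $12D$, which does not use the ballots, suffices. Otherwise take $g=\lceil(D/H_K)^{1/3}\rceil\ge2$ and $s=(DH_K^2)^{1/3}$. Draw $g$ random groups and let $M=G_1$. Each ballot is the restriction of the voter's interleaved ranking to $M$.

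Use the rule of Section 4.1 with $\beta=1$, applying Lemma 2 to $M$. Inequality (4) still holds. By (P2), $\Delta_i(S)\le f_i(S)$, so the argument for (5) gives
$$z_i(S^*\cap M)\le4f_i(S)+\sum_{a\in M}\big(z_i(a)-\Delta_i(a)\big)_++\sum_{a\in(S^*\cap M)\setminus S}h_i(a,S).$$
The left side has expectation $f_i(S^*)/g$. By symmetry among the groups, the first sum has expectation $\mathbb E[e_i]/g$. Also $\mathbb E[c(S^*\cap M)]\le1/g$. Lemmas 1 and 2 therefore give
$$\mathsf{sw}(S^*)\le4g\,\mathbb E[\mathsf{sw}(S)]+\frac2g\,\mathbb E\Big[\sum_t\mathsf{sw}(G_t)\Big]+\frac{4H_Kn}s.$$
By (4), the distortion is $O(gs+D/g+H_KD/s)=O((D^2H_K)^{1/3})$.

*Lower bound.* If $D\le\ln^2m$, Theorem 2 suffices. Otherwise let $p=\lfloor(D\ln m)^{1/3}\rfloor$, $R=\lfloor m/p\rfloor$ and $T=kp$. Since $p^2\le D$, we have $T\le R$.

Choose disjoint blocks $B_1,\dots,B_R$ of size $p$ uniformly at random. Order each block uniformly at random, and let $a_h$ be the first member of $B_h$. There is one voter for each $(h,r)\in[T]\times[R]$. Define $\varphi_{h,r}(X)$ as the largest of the following values over the members of $X$.

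- Members of $B_r$ have value $1$.
- If $h\ne r$, then $a_h$ has value $1/2$. The other members of $B_h$ have positive values below $m^{-2}$ that strictly decrease along its order.
- All other alternatives have value $0$.

Choose a uniformly random $k$-set $I\subseteq[T]$. Voter $(h,r)$ has utility $\varphi_{h,r}$ if $h\in I$, and $\tilde\varphi_{h,r}$ otherwise. The set $\{a_h:h\in I\}$ has welfare at least $kR/2$.

Each ballot lists the voter's best member of $M$ and then follows the tie-breaking order, so the ballots are independent of $I$. Fix $M$, and reveal the blocks to the rule as unordered sets. Outside an event of probability at most $m^{-2}$ that depends only on these sets, one of the following holds.

- If $|M|\ge3(m/p)\ln m$, then $M$ meets every block. The ballots reveal nothing about the orders, and each member of $B_h$ equals $a_h$ with conditional probability $1/p$.
- If $|M|<3(m/p)\ln m$, then (1) gives $|B_h\cap M|\le18\ln m$ for all $h$. The ballots reveal at most the first member of each $B_h\cap M$. This member equals $a_h$ with conditional probability $|B_h\cap M|/p$, and any other member of $B_h$ does so with probability at most $1/p$.

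In both cases, each funded alternative belongs to $\{a_h:h\in I\}$ with conditional probability at most $(k/T)\cdot18\ln m/p=18\ln m/p^2$.

The disguised voters receive at most $2TR/D$ in total. The outcome meets at most $k$ blocks, so at most $k^2$ undisguised voters receive value one. The small values and the exceptional event contribute at most $2TR/m^2$. Since $k/R\le2p/D$, the expected welfare is at most
$$\frac{2TR}D+k^2+\frac{18kR\ln m}{p^2}+\frac{2TR}{m^2}=kR\cdot O\Big(\frac pD+\frac{\ln m}{p^2}\Big).$$
By the choice of $p$, this is $kR\cdot O((\ln m/D^2)^{1/3})$. $\Box$

**Remark 2.** With equal costs and $k\ge\sqrt m$, Theorems 3 and 5 confirm Yuan and Tang's suggestion. Ranking a random subset instead of all alternatives lowers the exponent of $D$ from $1$ to $2/3$. Interleaving the groups lowers it to $1/2$.

## 5. Conclusion

A ranking that counts substitution only within random groups serves all monotone submodular voters nearly as well as an ordinary ranking serves additive voters. The two distortions agree up to a constant factor for equal costs, and up to $O(\sqrt{\log 2K})$ for every cost vector.

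Our guarantees hold in expectation and assume sincere ballots. Two questions remain open: the exact logarithmic factor for each unequal cost vector, and the distortion achievable under submodular utilities when the rule must also be strategyproof.
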